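\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Quantum Key Distribution at the Binomial Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Finite-key proofs for quantum key distribution (QKD) often handle coherent attacks with martingale inequalities, which either require a guess of the channel or pay a penalty for avoiding one. The binomial (Clopper--Pearson) bounds have been used as a benchmark for these inequalities. We show that the benchmark itself is secure, up to two small corrections. Let the same measurement be applied to each part of an arbitrary $N$-partite state. Then there is one random single-round state relative to which the count of every event obeys the binomial bounds at every level $\eps\le10^{-6}$. The bounds are widened by at most one count, and they fail with probability at most $\eps/[1-1/\ln(1/\eps)]$, about $1.02\,\eps$ at cryptographic levels. No guess is needed, and the corrections do not grow with $N$, the dimension, or the number of outcomes. The proof conditions each round on all the others. If one conditions only on the past, the statement is false.
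\end{abstract}

\maketitle

\section{Introduction}

Many security proofs for quantum key distribution (QKD) estimate the number of phase errors in three steps. Each observed count $\bm\Lambda$ is converted into a bound on a sum $\bm\mu$ of probabilities conditioned on earlier rounds. Single-round inequalities then relate the different sums. Finally, the sum for the phase errors is converted back into a count. With sparse data, as in satellite links, the two conversions consume a substantial part of the key.

The Azuma--Hoeffding inequality~\cite{azuma} is loose for sparse data, and Kato's inequality~\cite{kato} is sharp only near a count guessed in advance. Mannalath, Zapatero, Tamaki and Curty~\cite{source} recently removed the guess by mixing martingales. They also proved that no bound for adaptive processes can beat the Clopper--Pearson bounds~\cite{cp} for independent and identically distributed (IID) trials, which they used as a benchmark. A gap to this benchmark remains. At fixed observed and mean fractions, with Kullback--Leibler divergence $D$, the binomial tail has order $N^{-1/2}e^{-ND}$. The failure probability certified by the mixture has order $N^{1/2}e^{-ND}$ at best. Is any of this gap forced by a quantum eavesdropper?

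Existing tools do not settle the question. When the relevant measurement operators commute, the outcomes are a mixture of independent trials, and binomial-type bounds are available~\cite{hoeffding,sharp}. Without commutativity, the postselection technique~\cite{postselection} and the Sanov-type bounds of Matsuura \emph{et al.}~\cite{matsuura} recover IID behavior up to a factor that grows polynomially with $N$.

The closest results come from statistics. Ming \emph{et al.}~\cite{ming} showed that a betting parameter can be optimized after seeing the data, at no cost, if the mean of each observation is bounded conditionally on all the others. Zhu and Duchi~\cite{zhu} certified sharper tests in this setting with leave-one-out multipliers. Orabona~\cite{orabona} developed these multipliers into tests of exact size that extend the randomized Clopper--Pearson interval. These works concern a scalar mean, that is, one linear inequality fixed in advance. The statistics allowed by a quantum measurement form a convex set with, in general, infinitely many supporting inequalities. The useful one depends on the channel, so selecting it in advance is again a guess~\cite{navarrete}.

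In this Article, we show that essentially none of the gap is forced. A security proof never needs $\bm\mu$ to be a sum of conditional probabilities. It only needs the numbers $\bm\mu/N$ to come from a common single-round state. We construct a different random state, for which all counts obey the binomial bounds, with corrections of at most one count and about $2\%$ in a cryptographic failure probability. The result holds for an arbitrary convex set of single-round distributions and for overlapping events. It can therefore replace the martingale inequalities in an existing proof without changing the single-round analysis.

\section{Results}

\subsection{Binomial bounds for coherent attacks}

Bold symbols denote random variables. Let $\bm x_1,\dots,\bm x_N$ take values in a finite set $\cX$, and let $\cQ$ be a closed convex set of probability distributions on $\cX$. Our only assumption is
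\begin{equation}\label{eq:loo}
 \Prob\bigl[\bm x_i\in\cdot\mid(\bm x_j)_{j\ne i}\bigr]\in\cQ
 \quad\text{almost surely, for every }i.
\end{equation}

Coherent attacks satisfy this condition. Suppose that a measurement $\{E_x\}_{x\in\cX}$ acts on each part of an arbitrary $N$-partite state, in any dimension. Given the outcomes on all other parts, part $i$ is in some state $\sigma$. Thus Eq.~\eqref{eq:loo} holds with
\begin{equation}\label{eq:quantum}
 \cQ=\text{closure of }\bigl\{(\operatorname{tr}\sigma E_x)_{x\in\cX}:\sigma\text{ a single-round state}\bigr\}.
\end{equation}
Round-dependent measurements are also allowed, provided that $\cQ$ contains all their outcome distributions.

Such outcomes need not be a mixture of independent trials from $\cQ$. For example, measure a qubit along a uniformly random coordinate axis $e_a$ and record $\bm x=\pm3e_a$. The mean of $\bm x$ is the Bloch vector, so any such mixture has $\E[\bm x_1\cdot\bm x_2]\ge-1$. A singlet gives $-3$.

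For an integer $0\le s<N$, the upper Clopper--Pearson bound $U_\eps(s)$ is the solution $u$ of $\Prob[\operatorname{Bin}(N,u/N)\le s]=\eps$. We set $U_\eps(N)=N$, and the lower bound is $L_\eps(s)=N-U_\eps(N-s)$. Define
\begin{equation}\label{eq:bounds}
 \widehat U_\eps(s):=\frac{N+1}{N}\,U_\eps(s),\qquad
 \widehat L_\eps(s):=\frac{N+1}{N}\,L_\eps(s)-1,\qquad
 \hat\eps:=\frac{\eps}{1-1/\ln(1/\eps)}.
\end{equation}
Both $\widehat U_\eps-U_\eps$ and $L_\eps-\widehat L_\eps$ lie in $[0,1]$.

\begin{proposition}\label{prop:main}
Assume Eq.~\eqref{eq:loo}. There is a random distribution $\bm\theta\in\cQ$, obtained from the outcomes and auxiliary independent randomness, with the following property. For $A\subseteq\cX$, write $\bm\Lambda_A:=\sum_i\mathbf 1[\bm x_i\in A]$ and $\bm\mu_A:=N\bm\theta(A)$. Then, for every $A\subseteq\cX$ and every $\eps\in(0,10^{-6}]$,
\begin{equation}\label{eq:main}
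 \Prob\bigl[\bm\mu_A>\widehat U_\eps(\bm\Lambda_A)\bigr]\le\hat\eps,
 \qquad
 \Prob\bigl[\bm\mu_A<\widehat L_\eps(\bm\Lambda_A)\bigr]\le\hat\eps.
\end{equation}
\end{proposition}

If $\cQ$ is a single point, the rounds are IID. Apart from the corrections in Eq.~\eqref{eq:bounds}, no monotone bounds can therefore be tighter, by the benchmark argument of Ref.~\cite{source}.

The proof occupies Supplemental Material I--III. For each round $i$, we fit a distribution in $\cQ$ to the other $N-1$ outcomes by minimizing a convex loss, and we average the $N$ fits. The gradient of the loss at fit $i$ is normal to $\cQ$ and does not depend on $\bm x_i$. It is therefore a valid leave-one-out multiplier in the sense of Ref.~\cite{zhu}, now with a data-dependent direction.

The difficulty is that removing one outcome can move the fitted probabilities of all events at once. We control this with a scalar inequality that holds however the $N$ fits differ. The derivative of the loss is a flat mixture of the kernels of Ref.~\cite{source}, capped at the Clopper--Pearson boundary. The distribution $\bm\theta$ appears only in the proof, and Alice and Bob never compute it.

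\subsection{Conditioning on the past is not enough}

Optional stopping, a classical obstacle in sequential statistics~\cite{robbins}, shows that Proposition~\ref{prop:main} cannot follow from any inequality for general adaptive processes.

\begin{proposition}\label{prop:past}
Fix $\eps\in(0,1)$. There are a closed convex set $\cQ$ and a three-valued process with the following properties. The law of each outcome given the past lies in $\cQ$. With probability tending to one as $N\to\infty$, no $\theta\in\cQ$ satisfies $\widehat L_\eps(\bm\Lambda_A)\le N\theta(A)\le\widehat U_\eps(\bm\Lambda_A)$ for both of two fixed events $A$.
\end{proposition}

The process, given in Supplemental Material IV, waits for a large fluctuation and then stops producing detections. Its later rounds reveal too much about the earlier ones for Eq.~\eqref{eq:loo} to hold. A martingale bound must pay for this strategy, although no state measured as in Eq.~\eqref{eq:quantum} can realize it.

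\subsection{Finite-key analysis}

\begin{corollary}\label{cor:qkd}
Assume Eq.~\eqref{eq:loo} and $\eps\le10^{-6}$. Fix observed events $A_1,\dots,A_k$ and a target event $A_0$, such as a phase error. Let
\begin{equation}\label{eq:program}
 \bm\mu^*:=\sup\bigl\{N\theta(A_0):\ \theta\in\cQ,\ 
 \widehat L_\eps(\bm\Lambda_{A_j})\le N\theta(A_j)\le\widehat U_\eps(\bm\Lambda_{A_j})
 \text{ for }1\le j\le k\bigr\}.
\end{equation}
Except with probability $(2k+1)\hat\eps$, the program is feasible and
\begin{equation}
 \bm\Lambda_{A_0}\le\max\{s:\widehat L_\eps(s)\le\bm\mu^*\}.
\end{equation}
Each one-sided constraint omitted in advance saves $\hat\eps$. The analogous lower bound also holds.
\end{corollary}

\begin{proof}
By Eq.~\eqref{eq:main} and a union bound, outside an event of the stated probability, $\bm\theta$ is feasible and $\widehat L_\eps(\bm\Lambda_{A_0})\le\bm\mu_{A_0}\le\bm\mu^*$. For the lower bound, complement $A_0$.
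\end{proof}

In finite dimension, Eqs.~\eqref{eq:quantum} and~\eqref{eq:program} define the semidefinite program that one would solve for an IID state. It is solved at the observed counts, so neither the concentration bound nor the operator inequality requires a channel model.

Consider next the passive decoy-state BB84 protocol of Ref.~\cite{mizutani}, which was simulated in Ref.~\cite{source}. We verify Eq.~\eqref{eq:loo} for it in Supplemental Material V. It follows that the benchmark key rates in Figs.~2 and~3 of Ref.~\cite{source} are secure against coherent attacks once the corrections of Eq.~\eqref{eq:bounds} are included. For this particular protocol the relevant operators commute, so bounds for independent trials offer another route to a comparable conclusion. Corollary~\ref{cor:qkd} gives the same statistical performance when they do not commute.

To indicate the size of the gain, we use the Gaussian approximation and write each upper bound as $s+\sqrt{2\tau s}$. Let $t=\ln(1/\eps)$, let $w$ be the width of the mixture interval, and let $z_\eps$ be the upper $\eps$-quantile of the standard normal law. For $s=10^4$, $N=10^{10}$, and the values $\eps=10^{-20}/144$ and $w=10$ of Ref.~\cite{source}, we obtain the following.
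\begin{center}
\begin{tabular}{llc}
\hline\hline
Bound & Approximate $\tau$ & Value\\
\hline
Analytical mixture~\cite{source} & $t+\frac12\ln[1+Nw^2/(2\pi)]$ & 63.9\\
Numerical mixture~\cite{source} & $t+\frac12\ln[sw^2/(2\pi)]$ & 57.0\\
Fixed martingale with a perfect guess & $t$ & 51.0\\
Proposition~\ref{prop:main} & $z_{0.98\eps}^2/2$ & 47.8\\
Binomial benchmark & $z_\eps^2/2$ & 47.8\\
\hline\hline
\end{tabular}
\end{center}
The number of counts needed for a given relative precision is roughly proportional to $\tau$. Here it falls by about $16\%$ relative to the numerical mixture and $25\%$ relative to the analytical one. These figures are illustrative approximations and do not come from a key-rate simulation.

\section{Discussion}

We have shown that, for estimating counts, an entangled $N$-round state is as benign as an IID state, up to the corrections in Eq.~\eqref{eq:bounds}. Robustness to a fluctuating channel therefore requires neither a guess nor a mixture penalty.

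The result has the following limits. Equation~\eqref{eq:loo} holds when the virtual measurements can be deferred until after the attack, as when all announcements follow the quantum phase. It can fail if announcements made during transmission let the eavesdropper adapt later rounds, and martingale bounds remain appropriate in that case. Also, $\cQ$ must contain the conditional distributions. A known marginal on Alice's system need not survive conditioning, so it has to enter through counts of virtual measurements, as in Ref.~\cite{navarrete}. Finally, our optimality statement concerns bounds on individual counts. A joint test of one preselected inequality~\cite{zhu,orabona} can be sharper than any union bound over counts.

We have not determined whether the two corrections in Eq.~\eqref{eq:bounds} can be removed entirely. The threshold $10^{-6}$ is used in one quantile estimate and has not been optimized.

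\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Supplemental Material I: Leave-one-out construction}

This section deduces Proposition~\ref{prop:main} from a deterministic inequality. Throughout the Supplemental Material, we write
\[
 \Gamma:=N+1,\qquad t:=\ln(1/\eps),\qquad u_n:=U_\eps(n)/N,
\]
so that $\widehat U_\eps(n)=\Gamma u_n$.

\begin{lemma}\label{lem:scalar}
Let $0<\eps\le10^{-6}$. There are continuous nondecreasing functions $\psi_0,\dots,\psi_{N-1}$ on $[0,1]$ with the following property. For all $\xi_1,\dots,\xi_N\in\{0,1\}$ and $z_1,\dots,z_N\in[0,1]$, with $n=\sum_i\xi_i$ and $\mu=\sum_iz_i$,
\begin{equation}\label{eq:scalar}
 T:=\sum_{i=1}^N\psi_{n-\xi_i}(z_i)\,(\Gamma z_i-\mu-\xi_i)
 \ \ge\ \frac{\mathbf 1[\mu>\Gamma u_n]}{\hat\eps}-1 .
\end{equation}
\end{lemma}

Lemma~\ref{lem:scalar} is proved in Supplemental Material III.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
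Since $\widehat L_\eps(s)=N-\widehat U_\eps(N-s)$, the second bound in Eq.~\eqref{eq:main} is the first bound for the complementary event. We prove the first.

Fix finitely many pairs $(A_j,\eps_j)$ and weights $\omega_j\ge0$. Let $\psi^{(j)}_m$ be the functions of Lemma~\ref{lem:scalar} at level $\eps_j$. Put $\bm\xi_{ij}:=\mathbf 1[\bm x_i\in A_j]$ and $\bm m_{ij}:=\bm\Lambda_{A_j}-\bm\xi_{ij}$. Using a fixed choice of minimizer for each vector $(\bm m_{ij})_j$, define
\begin{equation}
 \bm\theta_i\in\arg\min_{\theta\in\cQ}\sum_j\omega_j\hat\eps_j\int_0^{\theta(A_j)}\psi^{(j)}_{\bm m_{ij}}(z)\,dz,
 \qquad
 \bm\theta:=\frac1N\sum_i\bm\theta_i\in\cQ .
\end{equation}
Write $\bm z_{ij}:=\bm\theta_i(A_j)$ and $\bm v_{ij}:=\omega_j\hat\eps_j\psi^{(j)}_{\bm m_{ij}}(\bm z_{ij})$. Both are functions of the outcomes other than $\bm x_i$. First-order optimality gives
\begin{equation}\label{eq:vi}
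 \sum_j\bm v_{ij}\,[\bm z_{ij}-q(A_j)]\le0\qquad\text{for every }q\in\cQ .
\end{equation}
We apply this once with $q=\bm\theta$, and once with $q$ equal to the conditional law in Eq.~\eqref{eq:loo}. The results are
\[
 \sum_j\bm v_{ij}(N\bm z_{ij}-\bm\mu_{A_j})\le0,
 \qquad
 \E\sum_j\bm v_{ij}(\bm z_{ij}-\bm\xi_{ij})\le0 .
\]
Add these inequalities, sum over $i$, and use Lemma~\ref{lem:scalar} for each $j$. This yields
\begin{equation}\label{eq:weighted}
 \sum_j\omega_j\Bigl(\Prob\bigl[\bm\mu_{A_j}>\widehat U_{\eps_j}(\bm\Lambda_{A_j})\bigr]-\hat\eps_j\Bigr)\le0 .
\end{equation}

We next remove the weights. As $\bm\theta$ ranges over all maps $\cX^N\to\cQ$, the vector of terms in parentheses takes finitely many values. Suppose that their convex hull missed the nonpositive orthant. Strict separation would give $\omega\ge0$ having positive inner product with each of them, contrary to Eq.~\eqref{eq:weighted}. Hence a random choice among finitely many maps satisfies all the selected bounds.

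Finally, the joint laws on $\cX^N\times\cQ$ with the prescribed first marginal form a weakly compact set. Each failure event is open, so each bound defines a closed subset. We have shown that every finite intersection of these subsets is nonempty. The intersection over all $(A,\eps)$ is therefore nonempty.
\end{proof}

\section{Supplemental Material II: Clopper--Pearson quantiles}

For $0\le m\le N-1$, let $\bm Y_m$ have the $\operatorname{Beta}(m+1,N-m)$ density
\[
 f_m(z)=(N-m)\binom Nm z^m(1-z)^{N-m-1}.
\]
Then $\Prob[\bm Y_m>z]=\Prob[\operatorname{Bin}(N,z)\le m]$ and $\E\bm Y_m=(m+1)/\Gamma$. Denote the upper $p$-quantile of $\bm Y_m$ by $u_m(p)$. It increases with $m$, and $u_m=u_m(\eps)$. Set
\begin{equation}
 g_m:=\Gamma u_m-m-1,\qquad
 h_m:=\Gamma\,\E[\bm Y_m\mid\bm Y_m>u_m]-m-1>0,\qquad
 c_m:=\frac{1-\eps}{\eps h_m}.
\end{equation}
Integrating $[z(1-z)f_m(z)]'=(m+1-\Gamma z)f_m(z)$ over $[u_m,1]$ gives
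\begin{equation}\label{eq:h}
 u_m(1-u_m)f_m(u_m)=\eps h_m .
\end{equation}

\begin{lemma}\label{lem:spacing}
For $1\le n\le N-1$ and $0<p\le10^{-6}$,
\[
 \Gamma[u_n(p)-u_{n-1}(p)]\le\sqrt{\Gamma u_{n-1}(p)/n}.
\]
\end{lemma}

\begin{proof}
Write $a=u_{n-1}(p)$, $b=u_n(p)$, $k=N-n\ge1$, and $R=ka/(1-a)$. Let $v_0>0$ solve $nv_0^2e^{v_0}=3$. Then $v_0<1.04$ and $nv_0^2>1$. We first show that $R>ne^{2v_0}$.

The odds $\bm Y_{n-1}/(1-\bm Y_{n-1})$ have the law of $\bm G_n/\bm G_{k+1}$, a ratio of independent unit-scale gamma variables with the indicated shapes. Therefore
\[
 p\ge\Prob[\bm G_n>R]\;\Prob[\bm G_{k+1}\le k].
\]
The median of a gamma law is below its mean~\cite{chenrubin}, so
\[
 \Prob[\bm G_{k+1}\le k]=\Prob[\bm G_k\le k]-\frac{e^{-k}k^k}{k!}\ge\frac12-\frac1e>0.13 .
\]
Since $n!\le e\sqrt n\,(n/e)^n$, the density of $\ln(\bm G_n/n)$ at $y$ is at least $(\sqrt n/e)\,e^{-n(e^y-1-y)}$.

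On $[0,3]$ we have $e^y-1-y\le y^2e^{y/2}/2$. Indeed, the ratio of the two sides is $2\int_0^1(1-r)e^{y(r-1/2)}dr$, which is convex in $y$, equals $1$ at $y=0$, and is below $0.8$ at $y=3$. For $2v_0\le y\le2.1v_0$, it follows that
\[
 n(e^y-1-y)\le6.615\,e^{0.05v_0}<7 .
\]
Thus $\Prob[\bm G_n>ne^{2v_0}]\ge0.1\,e^{-8}$. If $R\le ne^{2v_0}$, we would get $p\ge0.013\,e^{-8}>4\times10^{-6}$, a contradiction.

We may therefore write $R=ne^{2v}$ with $v>v_0$. The logarithmic mean of $n$ and $R$ satisfies
\begin{equation}\label{eq:logmean}
 \ell:=\frac{R-n}{\ln(R/n)}=ne^v\,\frac{\sinh v}{v}\ge ne^v\Bigl(1+\frac{v^2}{6}\Bigr)\ge\sqrt{nR}+\frac12 .
\end{equation}
Because $\ell\le(R+n)/2$, this implies $R\ge n+1$. Hence $\Gamma a=\Gamma R/(R+k)\le R$.

The two quantile equations give
\[
 \int_a^bf_{n-1}(z)\,dz=\Prob[\operatorname{Bin}(N,b)=n]=\frac{b\,f_{n-1}(b)}{n}.
\]
The function $z^R(1-z)^k$ is nonincreasing on $[a,1]$, so $f_{n-1}(z)\ge f_{n-1}(b)(z/b)^{n-1-R}$ on $[a,b]$. Integration yields $(b/a)^{R-n}\le R/n$, that is, $\ln(b/a)\le1/\ell$. By Eq.~\eqref{eq:logmean} and the inequality $\ln(1+1/y)\ge1/(y+1/2)$, we obtain $b/a\le1+1/\sqrt{nR}$. Finally,
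\[
 \Gamma(b-a)\le\frac{\Gamma a}{\sqrt{nR}}\le\sqrt{\frac{\Gamma a}{n}} .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:quantiles}
For $0<\eps\le10^{-6}$, the following hold.
\begin{enumerate}
\item $c_mg_m\ge1/\hat\eps-1$ for $0\le m\le N-1$.
\item The sequence $(1-u_m)c_m$ is nonincreasing.
\item $n(c_{n-1}-c_n)\,[1+\Gamma(u_n-u_{n-1})]\le c_n$ for $1\le n\le N-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Item 1.} The density $f_m$ is log-concave, and hence so is its survival function~\cite{bagnoli}. Thus $F(y):=u_m(e^{-y})$ is concave, and $\bm Y_m$ has the law of $F(\bm G_1)$, with $\bm G_1$ standard exponential. Jensen's inequality and lack of memory give
\[
 \E\bm Y_m\le F(1),\qquad \E[\bm Y_m\mid\bm Y_m>u_m]\le F(t+1).
\]
Consequently,
\[
 h_m-g_m\le\Gamma[F(t+1)-F(t)]\le\frac{\Gamma[F(t)-F(1)]}{t-1}\le\frac{g_m}{t-1}.
\]
It follows that $c_mg_m\ge(1-\eps)/\hat\eps\ge1/\hat\eps-1$.

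\emph{Item 2.} By Eq.~\eqref{eq:h}, $(1-u_m)c_m=(1-\eps)/[u_mf_m(u_m)]$. We use the standard argument that independent noise disperses a log-concave law~\cite{lewis}. Let $m\ge1$, and let $I(p)$ be the density of $\ln\bm Y_m$ at its upper $p$-quantile, with $I(0):=0$. The derivative of $I$ is minus the logarithmic derivative of that density. The density is log-concave, so $I$ is concave on $[0,1)$.

Now $\bm Y_{m-1}$ has the law of $\bm V\bm Y_m$, where $\bm V\sim\operatorname{Beta}(m,1)$ is independent of $\bm Y_m$. Jensen's inequality gives
\[
 u_{m-1}f_{m-1}(u_{m-1})=\E\,I\bigl(\Prob[\bm V\bm Y_m>u_{m-1}\mid\bm V]\bigr)\le I(\eps)=u_mf_m(u_m).
\]

\emph{Item 3.} Put $\rho=\sqrt{1+h_{n-1}/n}$, and note that $h_m+m+1=\eps^{-1}\int_0^\eps\Gamma u_m(p)\,dp$. Averaging Lemma~\ref{lem:spacing} over $p\in(0,\eps)$ and using concavity of the square root, we get $h_n-h_{n-1}+1\le\rho$. Therefore
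\[
 \frac{n(c_{n-1}-c_n)}{c_n}=\frac{n(h_n-h_{n-1})}{h_{n-1}}\le\frac{\rho-1}{\rho^2-1}=\frac1{1+\rho}.
\]
Since $\Gamma u_{n-1}\le n+h_{n-1}$, Lemma~\ref{lem:spacing} at $p=\eps$ also gives $\Gamma(u_n-u_{n-1})\le\rho$. The two estimates prove the claim.
\end{proof}

\section{Supplemental Material III: Capped mixture kernels}

\subsection{The uncapped kernels}

For $z\in[0,1)$, put $D_r(z):=1-(1-r)z$ and define
\begin{equation}
 \varphi_m(z):=\int_0^1\frac{r^m\,dr}{D_r(z)^{\Gamma}},
 \qquad
 \chi_n(z):=\int_0^1\frac{r^n\,dr}{D_r(z)^{\Gamma+1}} .
\end{equation}
With $r=e^{-\lambda}$, the function $\varphi_m$ is a flat mixture of the kernels $K_\lambda$ of Ref.~\cite{source} for $N+1$ rounds. For fixed $z$, it is also a standard ingredient of Stein's method for the binomial law~\cite{ehm}, and it is the binary all-in bet of Refs.~\cite{zhu,orabona}. Here we need to control its variation in $z$.

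Both functions increase with $z$. Since $r\le D_r\le1$, we have $\varphi_n\le\chi_n\le\varphi_{n-1}$. For $m\le N-1$, the substitution $r\mapsto zr/D_r(z)$ gives
\begin{equation}\label{eq:phi}
 \varphi_m(z)=\frac{\Prob[\operatorname{Bin}(N,z)>m]}{z(1-z)f_m(z)} .
\end{equation}
In particular, $\varphi_m(u_m)=c_m$ by Eq.~\eqref{eq:h}. Equation~\eqref{eq:phi} also shows that $(1-z)\varphi_m(z)$ is a polynomial in $z/(1-z)$ with positive coefficients, and is therefore nondecreasing. We set $\varphi_m(1):=\infty$.

\begin{lemma}\label{lem:kernel}
Let $1\le n\le N$ and $\theta\in[0,1)$. Define the nonnegative numbers
\[
 H_1(\theta):=(1-\theta)[\varphi_{n-1}(\theta)-\chi_n(\theta)],
 \qquad
 H_0(\theta):=\theta[\chi_n(\theta)-\varphi_n(\theta)].
\]
Then, for $\xi\in\{0,1\}$ and every $z\in[0,1)$,
\begin{equation}\label{eq:kernelmax}
 [\varphi_{n-\xi}(z)-\chi_n(\theta)]\,(N\theta+\xi-\Gamma z)\le H_\xi(\theta).
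\end{equation}
Moreover,
\begin{equation}\label{eq:stein}
 \chi_n(\theta)(N\theta-n)-nH_1(\theta)-(N-n)H_0(\theta)=-1 .
\end{equation}
\end{lemma}

\begin{proof}
The right side of Eq.~\eqref{eq:kernelmax} is its left side at $z=\theta$. We compare the integrands at a fixed $r\in(0,1)$. Write $D=D_r(\theta)$, $a=D_r(z)/D$, and $b=r^\xi/D$. Then
\[
 N\theta+\xi-\Gamma z=\frac{D}{1-r}\,[1-b-\Gamma(1-a)].
\]
After division by $r^{n-\xi}D^{-N}/(1-r)$, the right integrand minus the left one is
\begin{align*}
 &(1-b)^2-(a^{-\Gamma}-b)[1-b-\Gamma(1-a)]\\
 &\qquad=b\,[a^{-\Gamma}-1-\Gamma(1-a)]+a^{-\Gamma}[a^\Gamma-1+\Gamma(1-a)].
\end{align*}
Both brackets on the last line are nonnegative by convexity of $a^{\pm\Gamma}$.

The left side of Eq.~\eqref{eq:stein} equals
\[
 (N-n)\theta\varphi_n(\theta)-n(1-\theta)\varphi_{n-1}(\theta)
 =-\int_0^1\frac{\partial}{\partial r}\frac{r^n}{D_r(\theta)^N}\,dr=-1 .\qedhere
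\]
\end{proof}

\subsection{The cap}

For $0\le m\le N-1$ and $z\in[0,1]$, define
\begin{equation}
 w_m(z):=\max_{m\le j\le N-1}\frac{c_j(1-u_j)}{1-\min\{z,u_j\}},
 \qquad
 \psi_m(z):=\min\{\varphi_m(z),w_m(z)\}.
\end{equation}
These functions are continuous and nondecreasing, and $\psi_m\le\psi_{m-1}$. The function $(1-z)w_m(z)$ is nonincreasing. By Lemma~\ref{lem:quantiles}(2), $w_m(u_m)=c_m=\varphi_m(u_m)$. Since $(1-z)\varphi_m(z)$ is nondecreasing, we obtain three further properties.
\begin{enumerate}
\item[(P1)] $\psi_m=\varphi_m$ on $[0,u_m]$, and $\psi_m=w_m$ on $[u_m,1]$.
\item[(P2)] The ratio $\psi_m/\varphi_m$ is nonincreasing.
\item[(P3)] For $1\le n\le N-1$, if $\psi_{n-1}(z)>c_{n-1}$, then $\psi_{n-1}(z)=w_n(z)$.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:scalar}}

The left side of Eq.~\eqref{eq:scalar} is continuous in $(z_i)$ and the right side is lower semicontinuous. We may thus assume that $\theta:=\mu/N<1$. Call the configuration \emph{failing} if $N\theta>\Gamma u_n$. By Lemma~\ref{lem:quantiles}(1), it suffices to show that $T\ge-1$ always, and that $T\ge c_ng_n$ in a failing configuration.

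Since $\sum_i(\Gamma z_i-\mu-\xi_i)=N\theta-n$, every real $y$ satisfies
\begin{equation}\label{eq:split}
 T=y(N\theta-n)-\sum_i[\psi_{n-\xi_i}(z_i)-y]\,(N\theta+\xi_i-\Gamma z_i).
\end{equation}
If $n=0$, take $y=\psi_0(\mu/\Gamma)$. Every summand is nonpositive, so $T\ge y\mu\ge0$. In a failing configuration, $y\mu\ge c_0\Gamma u_0\ge c_0g_0$.

Now let $n\ge1$, and choose
\begin{equation}
 y:=\min\{\chi_n(\theta),\ \psi_{n-1}(\theta),\ \bar y\},
 \qquad
 \bar y:=\max\{c_n,\psi_n(\theta)\},
 \qquad
 \kappa:=\frac{y}{\chi_n(\theta)}\le1 .
\end{equation}
For $n=N$, we set $\bar y=\infty$ and omit everything involving $\psi_n$, including $G_0$ below. That value of $n$ is never failing and always falls under Case 1.

We have $\psi_n(\theta)\le y\le\psi_{n-1}(\theta)$ and $N\theta/\Gamma\le\theta\le(N\theta+1)/\Gamma$. By monotonicity, a summand in Eq.~\eqref{eq:split} with $\xi_i=1$ cannot have two negative factors, and one with $\xi_i=0$ cannot have two positive factors. Hence
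\begin{equation}\label{eq:S}
 T\ge S:=y(N\theta-n)-nG_1-(N-n)G_0(\theta,y),
\end{equation}
where
\begin{align*}
 G_1&:=\max_{z\in[0,1]}\,[\psi_{n-1}(z)-y]_+\,(N\theta+1-\Gamma z)_+,\\
 G_0(\theta,y)&:=\max_{z\in[0,1]}\,[y-\psi_n(z)]_+\,(\Gamma z-N\theta)_+ .
\end{align*}
Let $\alpha$ attain the maximum in $G_1$. We distinguish two cases.

\medskip
\noindent\emph{Case 1: $G_1=0$, or $y<\bar y$, or $\psi_{n-1}(\alpha)>c_{n-1}$.}

We compare $S$ with $\kappa$ times Eq.~\eqref{eq:stein}. First, we claim that $\psi_n(z)\ge\kappa\varphi_n(z)$ whenever $\psi_n(z)<y$. For $z\le u_n$, this follows from (P1). For $z>u_n$, we have $c_n\le\psi_n(z)<y$, which forces $y=\psi_n(\theta)$ and $z<\theta$. Then (P2) gives $\psi_n(z)/\varphi_n(z)\ge y/\varphi_n(\theta)\ge\kappa$. By Eq.~\eqref{eq:kernelmax}, it follows that $G_0(\theta,y)\le\kappa H_0(\theta)$.

Second, we claim that $\psi_{n-1}(\alpha)\le\kappa\varphi_{n-1}(\alpha)$ if $G_1>0$. There are three possibilities.
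\begin{itemize}
\item If $y=\chi_n(\theta)$, then $\kappa=1$ and the claim is immediate.
\item If $y=\psi_{n-1}(\theta)$, then $\alpha>\theta$. Property (P2) gives $\psi_{n-1}(\alpha)/\varphi_{n-1}(\alpha)\le y/\varphi_{n-1}(\theta)\le\kappa$.
\item If $y=\bar y$, then $y\ge w_n(\theta)$, and $\psi_{n-1}(\alpha)=w_n(\alpha)>y$ by (P3). Thus $\alpha>\theta$. The ratio $w_n/\varphi_{n-1}$ is nonincreasing, so again $\psi_{n-1}(\alpha)/\varphi_{n-1}(\alpha)\le y/\varphi_{n-1}(\theta)\le\kappa$.
\end{itemize}
By Eq.~\eqref{eq:kernelmax}, $G_1\le\kappa H_1(\theta)$. Equation~\eqref{eq:stein} now gives $S\ge-\kappa\ge-1$.

Suppose in addition that the configuration is failing. Put $\theta_-=N\theta/\Gamma$ and $\theta_+=(N\theta+1)/\Gamma$. Then $u_n<\theta_-\le\theta\le\theta_+$ and $y=\bar y=w_n(\theta)$. Write $y_-:=w_n(\theta_-)\ge c_n$. Only points $z\in(\theta_-,\theta)$ contribute to $G_0$. If $G_1>0$, then (P3) places $\alpha$ in $(\theta,\theta_+)$. Therefore
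\[
 G_0(\theta,y)\le\theta(y-y_-),\qquad G_1\le(1-\theta)[w_n(\theta_+)-y].
\]
Since $(1-z)w_n(z)$ is nonincreasing,
\[
 (1-\theta)w_n(\theta_+)\le(1-\theta)\frac{1-\theta_-}{1-\theta_+}\,y_-=\Bigl(1-\theta+\frac1N\Bigr)y_- .
\]
On substituting these estimates into Eq.~\eqref{eq:S}, the terms in $y$ cancel, and
\[
 S\ge(N-n)\theta y_--n(1-\theta)w_n(\theta_+)\ge y_-\Bigl(N\theta-n-\frac nN\Bigr)\ge c_ng_n .
\]

\medskip
\noindent\emph{Case 2: $G_1>0$, $y=\bar y$, and $\psi_{n-1}(\alpha)\le c_{n-1}$.}

Here $\alpha\le u_{n-1}$, since otherwise $z=u_{n-1}$ would give a larger product in $G_1$. Thus $a:=\psi_{n-1}(\alpha)=\varphi_{n-1}(\alpha)$ lies in $(c_n,c_{n-1}]$. Keeping $\alpha$ fixed, define
\[
 J(\vartheta):=c_n(N\vartheta-n)-n(a-c_n)(N\vartheta+1-\Gamma\alpha)-(N-n)G_0(\vartheta,c_n).
\]
This function is nondecreasing. Indeed, $n(a-c_n)\le c_n$ by Lemma~\ref{lem:quantiles}(3), and $G_0(\vartheta,c_n)$ is nonincreasing in $\vartheta$.

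We claim that $S\ge J(\theta)$. Equality holds if $y=c_n$. Otherwise $y=\psi_n(\theta)>c_n$, so $\theta>u_n>\alpha$ and $N\theta+1-\Gamma\alpha\ge1-\theta$. Only points $z<\theta$ contribute to $G_0(\theta,y)$, which gives $G_0(\theta,y)\le G_0(\theta,c_n)+\theta(y-c_n)$. Hence
\[
 S-J(\theta)\ge(y-c_n)\,[N\theta-n+n(1-\theta)-(N-n)\theta]=0 .
\]

Next, $\chi_n(0)=\varphi_n(0)\le c_n\le y\le\chi_n(\theta)$, so $\chi_n(\vartheta_0)=c_n$ for some $\vartheta_0\in[0,\theta]$. By (P1), $[c_n-\psi_n]_+=[c_n-\varphi_n]_+$. Lemma~\ref{lem:kernel} at $\vartheta_0$ then gives $J(\vartheta_0)\ge-1$. Consequently, $S\ge-1$.

Finally, suppose that the configuration is failing, so that $\theta>\vartheta_1:=\Gamma u_n/N$. We have $G_0(\vartheta_1,c_n)=0$, and thus
\[
 J(\vartheta_1)=c_n(g_n+1)-nW(\alpha),
 \qquad
 W(z):=[\varphi_{n-1}(z)-c_n]\,[1+\Gamma(u_n-z)].
\]
Differentiating under the integral and using $D_r\le1$, we find $\varphi_{n-1}'\ge\Gamma(\varphi_{n-1}-\varphi_n)\ge0$. On $[0,u_n]$, this implies
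\[
 W'\ge\varphi_{n-1}'-\Gamma(\varphi_{n-1}-c_n)\ge\Gamma(c_n-\varphi_n)\ge0 .
\]
Therefore $nW(\alpha)\le nW(u_{n-1})\le c_n$, where the last step is Lemma~\ref{lem:quantiles}(3). We conclude that $S\ge J(\vartheta_1)\ge c_ng_n$, which completes the proof. \qed

\section{Supplemental Material IV: Adaptive processes}

\begin{proof}[Proof of Proposition~\ref{prop:past}]
Take $\cX=\{+,-,0\}$ and $\cQ=\{\theta:\theta(+)=\theta(-)\}$. Output independent fair signs until the first time $n$ at which their counts satisfy
\[
 \bm\Lambda_+-\bm\Lambda_->2\sqrt{2tn}+2t+2,
\]
and output $0$ afterwards. Every conditional law given the past lies in $\cQ$. By the law of the iterated logarithm, the stopping time is almost surely finite. It is therefore at most $N$ with probability tending to one.

The Chernoff bounds give $\widehat L_\eps(s)\ge s-\sqrt{2ts}-1$ and $\widehat U_\eps(s)\le s+\sqrt{2ts}+2t+1$, uniformly in $N$. After stopping, we thus have $\widehat L_\eps(\bm\Lambda_+)>\widehat U_\eps(\bm\Lambda_-)$. This excludes every $\theta\in\cQ$.
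\end{proof}

\section{Supplemental Material V: Passive decoy-state BB84}

The single-round inequalities of Ref.~\cite{mizutani} are stated conditionally on earlier rounds. We check that they also hold conditionally on all other rounds, using the virtual protocol of that work. All probabilities below carry this conditioning. As in Ref.~\cite{source}, $q<1/2$ is the splitting ratio, $d$ is the dark-count probability, and $p_Z,p_X$ are the basis probabilities. The intensities $\nu_S>\nu_D>\nu_V=0$ are chosen with probabilities $p_\omega$.

Suppose that Alice emits one photon and that $l$ photons reach Bob's beam splitter. Her basis choice can be deferred, and his routing depends only on $l$. For $l\ge1$, let $e$ be the conditional error probability of the $X$ measurement when all photons enter one arm. The probabilities of a phase error, an $X$ error and a cross-click are
\begin{gather*}
 P_{\rm ph}=p_Z(1-q)^l(1-d)^2e,\qquad P_X=p_Xq^l(1-d)^2e,\\
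 P_{\rm cr}=1-[q^l+(1-q)^l](1-d)^2 .
\end{gather*}
Whatever the value of $e$, we have
\begin{equation}\label{eq:phase}
 P_{\rm ph}\le\frac{(1-q)p_Z}{q\,p_X}\,P_X
 +\frac{p_Z(1-q)(1-2q)(1-d)^2}{1-[q^2+(1-q)^2](1-d)^2}\,P_{\rm cr}.
\end{equation}
For $l=1$, the first term suffices. For $l\ge2$, use $(1-q)^{l-1}-q^{l-1}\le1-2q$ and the fact that $P_{\rm cr}$ increases with $l$. For $l=0$, the inequality follows from $P_{\rm ph}/p_Z=P_X/p_X$. By linearity, Eq.~\eqref{eq:phase} also holds for the joint probabilities of these events with a single-photon emission.

Given the emitted photon number $k$, the intensity label of a round is independent of everything else. Let $\pi_k$ be the prior probability of $k$. For any of the detection or error events $A$ used in the protocol, set $a_k:=\Prob[A,k]/\pi_k\ge0$. Then
\[
 F_\omega:=\frac{e^{\nu_\omega}}{p_\omega}\Prob[A,\omega]=\sum_{k\ge0}\frac{a_k\nu_\omega^k}{k!},
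\]
and comparison of coefficients gives the usual decoy bounds
\begin{equation}\label{eq:decoy}
 \frac{\nu_S^2(F_D-F_V)-\nu_D^2F_S}{\nu_S\nu_D(\nu_S-\nu_D)}\le a_1\le\frac{F_D-F_V}{\nu_D}.
\end{equation}

Equations~\eqref{eq:phase} and~\eqref{eq:decoy} yield the two linear inequalities used in Supplemental Material VIII of Ref.~\cite{source}. They involve five events for the phase errors and four for the single-photon detections. Let $\bm x_i$ record these nine indicators, and let $\cQ$ consist of all distributions satisfying both inequalities. Then Eq.~\eqref{eq:loo} holds. By Proposition~\ref{prop:main}, all nine concentration steps may use $\widehat U_\eps$, $\widehat L_\eps$ and their inversions, with total failure probability at most $9\hat\eps$.

\end{document}
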